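\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=\normalfont(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\CC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Cech}{\v{C}ech}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

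\title{Sharp Moment Conditions in the Law of Large Numbers\\ for Euler Characteristic Tools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hacquard and Lebovici state a pointwise law of large numbers for multi-parameter hybrid transforms of ergodic point processes with all moments finite. We determine which moments are needed. For a general filtration we give a necessary and sufficient condition. It shows that finiteness of all moments is not enough for the Vietoris--Rips filtration. For the $m$-parameter function-\Cech{} filtration in $\R^d$ we prove uniform strong laws under a single moment. Its order is $\lfloor (d+m)/2\rfloor$ for hybrid transforms with integrable kernels and $\lceil d/2\rceil$ for Euler characteristic profiles. For smooth kernels and $2\le d\le4$ it is $1-1/d$, so that the intensity may be infinite. All three exponents are optimal. We also prove a functional central limit theorem that allows the function to be computed from the data.
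\end{abstract}

\section{Introduction}

A filtration built on a point cloud can be summarized without computing homology, by recording the Euler characteristic of each of its complexes. With several parameters, this gives the \emph{Euler characteristic profile} \cite{Bel,DG}. Integrating its one-parameter pushforwards against a kernel gives the \emph{hybrid transform} \cite{Leb}. To use these descriptors as statistics, one needs to know that they converge when the observation window grows.

The known strong laws for ergodic processes make strong integrability assumptions. The classical one for the Euler characteristic of a random set asks for an exponential moment \cite[Chapter~9]{SW}. The laws for Betti numbers \cite[Theorem~3.5]{YSA} and for persistence diagrams \cite{HST,SS} are stated for processes with all moments finite. Botnan and Hirsch \cite[Theorem~3.4]{BH} obtain uniform convergence for the marked \Cech{} bifiltration. They assume all moments, absolutely continuous factorial moment measures and atomless marks.

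Our starting point is the law of large numbers of Hacquard and Lebovici \cite[Section~6.2]{HL}, which allows any number of parameters. It asserts that the hybrid transform, divided by the volume of the window, converges almost surely at each fixed argument, provided that the process has all moments and the kernel is integrable with compact support. They leave open a similar law for profiles, as well as a central limit theorem for function-\Cech{} filtrations.

\paragraph{Contributions and outline.}
We show that the assumption of all moments is too weak for some filtrations and much too strong for the function-\Cech{} filtration. Section~\ref{sec:def} fixes the setting, and Section~\ref{sec:growth} estimates how large the descriptors of $N$ points can be. Our main results are the following.
\begin{itemize}
\item For a general filtration, we characterize the moment conditions under which hybrid transforms obey the strong law (Theorem~\ref{thm:crit} and Corollary~\ref{cor:crit}). In particular, the statement of \cite{HL} fails for the Vietoris--Rips filtration (Example~\ref{ex:rips}).
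\item For the function-\Cech{} filtration, we prove uniform strong laws for hybrid transforms and for profiles under one moment (Theorem~\ref{thm:main}). The kernel need not have compact support, and no regularity of the law of the points or of the marks is assumed.
\item We show that the moments are optimal: in all dimensions for integrable kernels and for profiles, and in dimensions $2$, $3$ and $4$ for smooth kernels (Theorem~\ref{thm:opt}). For a planar bifiltration, the three exponents are $2$, $1$ and $1/2$.
\item Under finite-range dependence, we prove a functional central limit theorem for both descriptors (Theorem~\ref{thm:clt}).
\end{itemize}
All proofs are gathered in Section~\ref{sec:proofs}.

\section{Topological descriptors}\label{sec:def}

We use the following conventions.
\begin{enumerate}
\item The integers $d\ge2$ and $m\ge1$ are fixed. The letter $C$ denotes constants depending only on $d$ and $m$.
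\item We set $\R_+=[0,\infty)$ and $\Lambda_L=[-L/2,L/2]^d$. Inequalities in $\R^m$ hold coordinate by coordinate.
\item The variation of a signed measure $\mu$ is $|\mu|$, and its total variation is $\|\mu\|$.
\item Kernels are real functions on $\R_+$. Complex kernels are handled through their real and imaginary parts.
\end{enumerate}

\subsection{Marked point clouds, filtrations}

Points of $\R^d$ carry marks in a Polish space. A \emph{cloud} is a finite set of marked points with distinct positions. We write $P(B)$ for the number of points of $P$ located in $B\subseteq\R^d$. A \emph{filter} is a measurable map $f$ from non-empty clouds to $[0,\infty]^m$ that is non-decreasing for inclusion, invariant under translation of the positions, and satisfies
\begin{equation}\label{eq:local}
\|x-y\|\le\rho\big(f_1(\{x,y\})\big)\quad\text{whenever } f_1(\{x,y\})<\infty,
\end{equation}
for some increasing $\rho:\R_+\to\R_+$. The complex of $P$ at $t\in\R_+^m$ consists of the non-empty $\sigma\subseteq P$ with $f(\sigma)\le t$.

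\begin{example}
The Vietoris--Rips filter is $f(\sigma)=\operatorname{diam}\sigma$. For marks $(\omega_2,\dots,\omega_m)\in\R_+^{m-1}$, the \emph{function-\Cech{} filter} is
\[
f(\sigma)=\Big(r(\sigma),\ \max_{x\in\sigma}\omega_2(x),\ \dots,\ \max_{x\in\sigma}\omega_m(x)\Big),
\]
where $r(\sigma)$ is the radius of the smallest ball containing $\sigma$. Here $\rho(t)=2t$, and $m=1$ gives the \Cech{} filter.
\end{example}

An \emph{ergodic process} $\Phi$ is a stationary ergodic marked point process whose positions are distinct and locally finite. Its restriction to $\Lambda_L$ is $\Phi_L$. The marks may depend on the positions. For instance, they may be a decreasing function of a kernel density estimator of $\Phi$.

\begin{remark}
Translation invariance is not assumed in \cite{HL}, but it cannot simply be dropped. Take a randomly shifted copy of $\Z^d$ and the function-\Cech{} filtration of a deterministic function equal to $0$ and $1$ on alternate, rapidly growing shells. At $\xi=(1,1)$, the transform with kernel $\1_{[0,1/4]}$ is a quarter of the number of points where the function vanishes, and this number has no density. Stationary marks take the place of such functions here.
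\end{remark}

\subsection{Euler characteristic tools}

\begin{definition}
The \emph{Euler measure} of a cloud $P$ is the signed measure $\mu_P=\sum_\sigma(-1)^{\dim\sigma}\delta_{f(\sigma)}$, the sum being over the non-empty $\sigma\subseteq P$ with $f(\sigma)\in\R_+^m$. For $t,\xi\in\R^m_+$ and $\kappa\in L^1(\R_+)$, the \emph{profile}, its \emph{pushforward} and the \emph{hybrid transform} are
\[
\chi_P(t)=\mu_P\{t':t'\le t\},\qquad \xi_*\chi_P(s)=\mu_P\{t':\xi\cdot t'\le s\},\qquad
\psi^\kappa_P(\xi)=\int_0^\infty\kappa(s)\,\xi_*\chi_P(s)\dd s .
\]
\end{definition}

For $T>0$, we set $R=\max(1,\rho(T))$ and $Q=[0,2R]^d$. Let $\CC_T$ be the class of intersections of $\{t\in\R^m_+:t_1\le T\}$ with at most $m$ closed half-spaces.

\begin{definition}
A family $\G$ of functions on $\R_+^m$ is \emph{$T$-admissible} if its members can be written $g=\int\1_{A_u}\,\pi(\mathrm du)$, where $(A_u)$ is a jointly measurable family in $\CC_T$, $\pi$ is a signed measure, and $\|\pi\|$ is bounded over $\G$. Its \emph{growth function} is
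\[
M_\G(N)=\sup\big\{|\langle\mu_P,g\rangle| : g\in\G,\ P\text{ a cloud of at most $N$ points in }Q\big\}.
\]
\end{definition}

The profile on $\{t_1\le T\}$ comes from such a family. So does the hybrid transform on $\{\xi_1\ge a\}$ when $\kappa$ is supported on $[0,aT]$.

\section{Growth properties}\label{sec:growth}

Counting simplices gives $M_\G(N)=O(2^N)$. This section measures how much of that count cancels. For the Vietoris--Rips filter, the growth remains exponential. The example below is a join of rotated pairs of clusters, a device used by Goff \cite{Goff}.

\begin{proposition}\label{prop:rips}
For every $n\ge1$, there are $6n$ points in a planar disc of radius $1$ whose Vietoris--Rips complex at scale $1$ has Euler characteristic $1-2^n$.
\end{proposition}

For the function-\Cech{} filter, three exponents appear:
\begin{equation}\label{eq:exp}
k=\Big\lfloor\frac{d+m}2\Big\rfloor,\qquad p=\Big\lceil\frac d2\Big\rceil,\qquad
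q=\begin{cases}1-1/d&\text{if }d\le4,\\ p\,(d-3)/(d-1)&\text{if }d\ge5.\end{cases}
\end{equation}

\begin{proposition}\label{prop:size}
Consider the function-\Cech{} filter.
\begin{enumerate}
\item Every cloud $P$ of $N$ points satisfies $\|\mu_P\|\le CN^k$ and $\sup_t|\chi_P(t)|\le CN^p$.
\item Let $k\ge2$ and $\xi=(1,\dots,1)$. For every $n\ge1$, there are a cloud $P$ of at most $kn$ points in a ball of radius $2$ and a number $s\in[1,2]$ such that $|\xi_*\chi_P(s)|\ge 2^{-k}n^k$.
\end{enumerate}
\end{proposition}

For $m=1$, part (i) is the classical bound on Delaunay triangulations, and for $m=2$ it corresponds to the size bound of Alonso, Kerber, Lam and Lesnick \cite{AKLL}. Our proof combines the abstract tubes of Naiman and Wynn \cite{NW} with an exponential lifting in the manner of Bayer, Peeva and Sturmfels \cite{BPS}. For $m=1$, part (ii) is an Euler characteristic version of the theorem of Edelsbrunner and Pach \cite{EP}, whose odd-dimensional configuration we adapt.

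These large values occur on short ranges of radii, and integration reduces them considerably.

\begin{proposition}\label{prop:int}
Consider the \Cech{} filter.
\begin{enumerate}
\item If $P$ consists of $N$ points in a cube of side $T$, then $\int_0^T|\chi_P(r)|\dd r\le C\,T N^q$.
\item Let $P_n=\{\frac1n,\frac2n,\dots,1\}^d$. There is $c_d>0$ such that, for every continuous $\kappa\in L^1(\R_+)$,
\[
n^{1-d}\int_0^\infty\kappa(r)\chi_{P_n}(r)\dd r\longrightarrow c_d\,\kappa(0).
\]
\end{enumerate}
\end{proposition}

\section{Statistical properties}\label{sec:stat}

All limits in this section are taken as the real parameter $L$ tends to infinity. A \emph{gauge} is a non-decreasing function $\varphi:\N\to(0,\infty)$. We say that a statistic $X_L$ \emph{blows up} if $\limsup L^{-d}|X_L|=\infty$ almost surely.

\subsection{Limit theorem for general filtrations}

The growth function is exactly what has to be integrable.

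\begin{theorem}\label{thm:crit}
Let $f$ be a filter and let $\G$ be $T$-admissible.
\begin{enumerate}
\item If $\Phi$ is an ergodic process with $\E M_\G(\Phi(Q))<\infty$, then there is a deterministic $H:\G\to\R$ such that
\[
\sup_{g\in\G}\big|L^{-d}\langle\mu_{\Phi_L},g\rangle-H(g)\big|\longrightarrow0\quad\text{a.s.}
\]
\item If $\G=\{g\}$ and $\varphi$ is a gauge such that $M_\G/\varphi$ is unbounded, then there is an ergodic process with $\E\varphi(\Phi(Q))<\infty$ for which $\langle\mu_{\Phi_L},g\rangle$ blows up.
\end{enumerate}
\end{theorem}

We apply this to the kernels of \cite{HL}. Fix $S>0$ and $\xi\in\R_+^m$ with $\xi_1>0$, a condition that the proof in \cite{HL} also uses. Set $T=S/\xi_1$. Let $M_\xi(N)$ be the supremum of $|\xi_*\chi_P(s)|$ over $s\in[0,S)$ and over clouds of at most $N$ points in $Q$.

\begin{corollary}\label{cor:crit}
For a gauge $\varphi$, the following are equivalent:
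\begin{enumerate}
\item $L^{-d}\psi^\kappa_{\Phi_L}(\xi)$ converges almost surely to a finite limit, for every $\kappa\in L^1$ supported on $[0,S]$ and every ergodic process with $\E\varphi(\Phi(Q))<\infty$;
\item $M_\xi=O(\varphi)$.
\end{enumerate}
Moreover, this convergence holds for all such kernels and all ergodic processes with all moments finite if and only if $M_\xi$ is bounded by a polynomial.
\end{corollary}

\begin{example}\label{ex:rips}
Take the Vietoris--Rips filter, $\xi=1$ and $S=2$. Proposition~\ref{prop:rips} gives $M_\xi(6n)\ge2^n-1$, and $2^{1/6}>e^{1/10}$. Hence there are an integrable kernel supported on $[0,2]$ and an ergodic process with $\E e^{\Phi(Q)/10}<\infty$ for which $\psi^\kappa_{\Phi_L}(1)$ blows up. This contradicts the theorem of \cite[Section~6.2]{HL} in its stated generality. The argument given there keeps only the homology of degree less than $d$, which is not legitimate for every filter.
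\end{example}

\subsection{Limit theorems for function-\Cech{} filtrations}

We call a kernel \emph{smooth} if it is of class $C^{m-1}$ on $\R_+$ and if $\kappa,\kappa',\dots,\kappa^{(m-1)}$ decay faster than any power. This covers the kernels with primitives $\exp(-s^4)$, $s^4\exp(-s^4)$ and $s^8\exp(-s^8)$ used in the experiments of \cite{HL}. We write $N_0=\Phi([0,1)^d)$ and use the exponents \eqref{eq:exp}. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider the function-\Cech{} filter on an ergodic process $\Phi$ with marks in $\R_+^{m-1}$. Let $T>0$ and $0<a<b$. Each convergence below holds almost surely, with a deterministic finite limit.
\begin{enumerate}
\item If $\E N_0^k<\infty$ and $\int_0^\infty|\kappa(s)|(1+s)^{d(k-1)}\dd s<\infty$, then $L^{-d}\psi^\kappa_{\Phi_L}$ converges uniformly on $\{\xi\in\R_+^m:\xi_1\ge a\}$.
\item If $\E N_0^p<\infty$, then $L^{-d}\chi_{\Phi_L}$ converges uniformly on $[0,T]\times\R_+^{m-1}$.
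\item If $\E N_0^q<\infty$ and $\kappa$ is smooth, then $L^{-d}\psi^\kappa_{\Phi_L}$ converges uniformly on $\{\xi\in\R_+^m:a\le\xi_1\le b\}$.
\end{enumerate}
\end{theorem}

Part (i) includes all integrable kernels with compact support. The exponents in (ii) and (iii) do not depend on the number of parameters. The next theorem shows that the assumptions of (i) and (ii), and that of (iii) when $d\le4$, cannot be weakened even by a logarithm.

\begin{theorem}\label{thm:opt}
Consider the function-\Cech{} filter, a gauge $\varphi$ and $\xi\in(0,\infty)^m$. In each case below, there is an ergodic process with $\E\varphi(N_0)<\infty$ for which the indicated statistic blows up.
\begin{enumerate}
\item If $\varphi(N)=o(N^k)$ and $S>0$: the transform $\psi^\kappa_{\Phi_L}(\xi)$, for some $\kappa\in L^1$ supported on $[0,S]$.
\item If $\varphi(N)=o(N^p)$: the profile $\chi_{\Phi_L}(t)$, for some $t$.
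\item If $\varphi(N)=o(N^{1-1/d})$: the transform $\psi^\kappa_{\Phi_L}(\xi)$, for any prescribed continuous kernel $\kappa\ne0$ with compact support, provided that $\kappa(0)\neq0$ when $m=1$.
\end{enumerate}
\end{theorem}

For smooth kernels and $d\ge5$, we do not determine the optimal exponent. Our results place it between $1-1/d$ and $q$.

\subsection{Central limit theorem}

A process has \emph{finite range} if there is $R_0$ such that its restrictions, marks included, to any two Borel sets at distance more than $R_0$ are independent. Let $B(N)$ be the supremum of $|\mu_P|\{t:t_1\le T\}$ over clouds of at most $N$ points.

\begin{theorem}\label{thm:clt}
Let $f$ be a filter and let $\G$ be $T$-admissible. Let $\Phi$ be an ergodic process of finite range with $\E B(\Phi(Q))^2<\infty$. Then
\[
L^{-d/2}\big(\langle\mu_{\Phi_L},g\rangle-\E\langle\mu_{\Phi_L},g\rangle\big)_{g\in\G}
\]
converges in distribution in $\ell^\infty(\G)$ to a tight centred Gaussian process.
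\end{theorem}

This applies to profiles and to hybrid transforms with compactly supported kernels. The moment condition holds for every filter when the positions are Poisson, since $B(N)\le2^N$. It holds for the function-\Cech{} filter when $\E N_0^{2k}<\infty$. We do not claim that it is optimal.

The theorem covers a Poisson process marked by a function of its own density estimator, with a fixed compactly supported smoothing kernel. Such marks are proposed as a problem in \cite[Section~5]{BH}. The functional limit theorem proved there concerns persistent Betti numbers, with independent marks and subcritical radii. For one-parameter Euler curves of Poisson and binomial samples, see \cite{KRP}.

\section{Proofs}\label{sec:proofs}

We begin with a localization formula used throughout. Fix $T$, and let $P$ be a locally finite set of marked points. The \emph{corner} of a simplex is the coordinatewise minimum of its positions. For $x\in\R^d$, let $Y_x(P)$ be the sum of $(-1)^{\dim\sigma}\delta_{f(\sigma)}$ over the $\sigma\subseteq P$ with $f(\sigma)\in\R^m_+$, $f_1(\sigma)\le T$ and corner in $x+[0,R)^d$. By \eqref{eq:local}, these simplices have diameter at most $R$, so they lie in $x+Q$.

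For $e\in\{0,1\}^d$, put $Q_e=\prod_i[e_iR,2R]$ and $|e|=\sum_ie_i$. If $\sigma\subseteq x+Q$, the indicator that its corner lies in $x+[0,R)^d$ equals $\sum_e(-1)^{|e|}\1\{\sigma\subseteq x+Q_e\}$. Therefore, as measures on $\{t_1\le T\}$,
\begin{equation}\label{eq:loc}
Y_x(P)=\sum_{e}(-1)^{|e|}\mu_{P\cap(x+Q_e)},\qquad
\mu_P=\sum_{z\in R\Z^d}Y_z(P)=R^{-d}\int_{\R^d}Y_x(P)\dd x,
\end{equation}
where the second formula is for finite $P$. In particular, for a $T$-admissible family,
\begin{equation}\label{eq:env}
\sup_{g\in\G}|\langle Y_x(P),g\rangle|\le2^dM_\G\big(P(x+Q)\big).
\end{equation}

\subsection{Proofs of growth results}

We use four classical facts.
\begin{itemize}
\item A polytope in $\R^D$ with $n$ vertices has $O(n^{\lfloor D/2\rfloor})$ faces \cite{McM}.
\item The Euler characteristic defines a linear form on the span of the indicators of compact convex subsets of $\R^d$, equal to $1$ on each non-empty one \cite[Section~14.4]{SW}.
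\item A continuous surjection with convex fibres between compact semialgebraic sets induces isomorphisms in homology \cite{Sma}.
\item If two tame continuous functions on a cube differ by at most $\delta$, each bar of the first of length more than $2\delta$ is matched injectively to a bar of the second, with endpoints moved by at most $\delta$ \cite{CEH}.
\end{itemize}

\subsubsection{Proof of Proposition~\ref{prop:rips}}

Let $\eta>0$ be small. At scale $1$, the complex of the six points $(\pm\frac12,i\eta)$, $i\in\{-1,0,1\}$, consists of two filled triangles joined by three edges. Its Euler characteristic is $-1$. Take the $n$ copies of this set rotated by $\pi j/n$, for $0\le j<n$. As $\eta\to0$, two points of different copies tend to non-antipodal points of a circle of diameter $1$, so they are adjacent for small $\eta$. The whole complex is then the join of the $n$ copies, and $1-\chi$ is multiplicative under joins. \qed

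\subsubsection{Proof of Proposition~\ref{prop:size}(i)}

For $y\in\R^d$ and $t\in\R_+^m$, let
\[
S(y,t)=\{x\in P:\|x-y\|\le t_1\text{ and }\omega_j(x)\le t_j\text{ for all }j\ge2\}.
\]
Let $\mathcal S$ be the finite family of the non-empty sets of this form. We first cut out all of them by half-spaces of $\R^{d+m}$. Let $n_j(x)$ be the number of $x'\in P$ with $\omega_j(x')<\omega_j(x)$. For a large $\beta$, set
\[
v(x)=\big(x,\ \|x\|^2,\ \beta^{2n_2(x)},\dots,\beta^{2n_m(x)}\big)\in\R^{d+m}.
\]
For each $S\in\mathcal S$, fix $(y,t)$ with $S=S(y,t)$. Fix also $r>t_1$ such that no distance from $y$ to a point of $P$ lies in $(t_1,r]$. Let $c_j$ be the number of points with $\omega_j\le t_j$, so that $\omega_j(x)\le t_j$ if and only if $n_j(x)<c_j$. Expanding the square in
\[
\alpha_S(v(x))=\|x-y\|^2-r^2+\sum_{j\ge2}\beta^{2n_j(x)-2c_j+1}
\]
defines an affine function $\alpha_S$ whose $(d+1)$-th coefficient is $1$. The last sum is at most $m/\beta$ if $\omega_j(x)\le t_j$ for all $j$, and at least $\beta$ otherwise. For $\beta$ large, every $\alpha_S$ is thus negative on $v(S)$ and positive on $v(P\setminus S)$.

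Add $d+m+1$ points whose $(d+1)$-th coordinate is so large that every $\alpha_S$ is positive on them. Perturb all the points into general position, keeping these signs. Their convex hull $\Pi$ is a simplicial polytope. Let $\Delta$ be the set of non-empty $\sigma\subseteq P$ whose perturbed lifts are the vertices of a face of $\Pi$. It has at most $CN^k$ elements.

For $S\in\mathcal S$, the hyperplane $\{\alpha_S=0\}$ meets the interior of $\Pi$, so $\partial\Pi\cap\{\alpha_S\le0\}$ is a topological ball. Sending linearly to $0$ the barycentric coordinates of the vertices where $\alpha_S>0$, and renormalizing, deforms this ball onto the complex $\{\sigma\in\Delta:\sigma\subseteq S\}$. This complex therefore has Euler characteristic $1$. For all $y$ and $t$, we get
\[
\sum_{\sigma\in\Delta}(-1)^{\dim\sigma}\1\{\sigma\subseteq S(y,t)\}=\1\{S(y,t)\ne\varnothing\}=\sum_{\varnothing\ne\sigma\subseteq P}(-1)^{\dim\sigma}\1\{\sigma\subseteq S(y,t)\}.
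\]
The set $\{y:\sigma\subseteq S(y,t)\}$ is compact and convex, and it is non-empty exactly when $f(\sigma)\le t$. Applying the Euler characteristic in the variable $y$ shows that $\sum_{\sigma\in\Delta}(-1)^{\dim\sigma}\delta_{f(\sigma)}$ and $\mu_P$ have the same distribution function. They are equal, so $\|\mu_P\|\le CN^k$.

Finally, $\chi_P(t)$ is the Euler characteristic of a \Cech{} complex of a subset of $P$. The case $m=1$ bounds it by $CN^p$. \qed

\subsubsection{Proof of Proposition~\ref{prop:size}(ii)}

Set $c=\min(k,d+1)\ge2$. Let $e_1,\dots,e_c$ be unit vectors forming a regular simplex centred at $0$ in a subspace $E\subseteq\R^d$ of dimension $c-1$. We build $k$ blocks, indexed by $b$, each made of $n$ points indexed by $i\in\{1,\dots,n\}$. Let $\eta>0$ be small. The constants in $O(\cdot)$ may depend on $n$. A block $b\le c$ has type I or II, and a block $b>c$ has type III.
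\begin{itemize}
\item A block of type I owns a unit vector $w_b\perp E$, these vectors being orthogonal. Its points are $(1+\delta)e_b+uw_b$, with $u=i\eta$ and $\delta=-\frac12(1-\frac1c)u^2$.
\item A block of type II owns one mark coordinate. Its points are $(1+\delta)e_b$ with $\delta=ci\eta^2$, and this mark equals $(n-i)\eta^2$. We set $u=0$ and $w_b=0$.
\item A block of type III owns two mark coordinates, equal to $i\eta^2$ and $(n-i)\eta^2$. Points of this type have distinct positions of norm at most $1/2$.
\end{itemize}
All other marks vanish. There are enough coordinates for no two blocks to share one. Indeed, if $c=k$, we need $k$ of them and have $(d-k+1)+(m-1)\ge k$. If $c=d+1<k$, we need $2k-d-1\le m-1$ marks. Note that
\begin{equation}\label{eq:key}
2\delta+(1-\tfrac1c)u^2=0\ \text{ for type I},\qquad 2\delta+(1-\tfrac1c)u^2=2ci\eta^2\ \text{ for type II}.
\end{equation}
Let $s_0=1+n\nu\eta^2$, where $\nu$ is the number of blocks of type II or III. Let $\sigma$ meet every block, and let $i_b^-\le i_b^+$ be its extreme indices in block $b$.

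\emph{Lower bound.} The variance $\E\|X-\E X\|^2$ of a random point $X$ of $\sigma$ is at most $r(\sigma)^2$. Give mass $1/c$ to each block $b\le c$. Split it evenly between $i_b^-$ and $i_b^+$ for type I, and put it on $i_b^+$ for type II. Write $\E_b$ and $\Var_b$ for the conditional mean and variance in block $b$. Since $\sum_be_b=0$, the variance of $X$ is
\[
1+\frac1c\sum_{b\le c}\E_b\big[2\delta+(1-\tfrac1c)u^2\big]+\frac1{c^2}\sum_{b\le c}\Var_b(u)+O(\eta^4).
\]
Using \eqref{eq:key}, taking the square root and adding the marks, we obtain
\begin{equation}\label{eq:lower}
\xi\cdot f(\sigma)\ge s_0+\frac{\eta^2}{8c^2}\sum_{\text{type I}}(i_b^+-i_b^-)^2+\eta^2\sum_{\text{types II, III}}(i_b^+-i_b^-)-O(\eta^4).
\end{equation}

\emph{Upper bound.} Suppose that $\sigma$ has exactly one point $x_b$ in each block, with parameters $i_b,\delta_b,u_b$. Let $z=\frac1c\sum_{b\le c}u_bw_b$. For $y\in E$ of norm $O(\eta^2)$ and $b\le c$,
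\[
\|x_b-y-z\|^2=1+\theta_b-2e_b\cdot y+O(\eta^4),\qquad\text{where }\theta_b=2\delta_b+(1-\tfrac2c)u_b^2+\|z\|^2 .
\]
By \eqref{eq:key}, the mean of the $\theta_b$ is $\bar\theta=2\eta^2\sum_{\text{type II}}i_b$. The map $y\mapsto(e_b\cdot y)_b$ is an isomorphism from $E$ onto the vectors with zero sum. We can thus choose $y=O(\eta^2)$ with $2e_b\cdot y=\theta_b-\bar\theta$ for all $b$. A ball centred at $y+z$ of radius $1+\bar\theta/2+O(\eta^4)$ then contains $\sigma$, including its points of type III. Adding the marks gives $\xi\cdot f(\sigma)\le s_0+O(\eta^4)$.

\emph{Conclusion.} Take $s=s_0+\eta^2/(16c^2)$ with $\eta$ small. By \eqref{eq:lower} and the upper bound, the simplices that meet every block and satisfy $\xi\cdot f\le s$ are exactly the $n^k$ simplices with one point per block. Let $P_J$ be the union of the blocks in $J\subseteq\{1,\dots,k\}$. Inclusion--exclusion gives
\[
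\sum_J(-1)^{k-|J|}\,\xi_*\chi_{P_J}(s)=(-1)^{k-1}n^k ,
\]
so one of the $2^k$ clouds $P_J$ has the required property. \qed

\subsubsection{Counting long bars}

The proof of Proposition~\ref{prop:int} rests on the next lemma. The function $F$ and the cells used below are those of Edelsbrunner's skin and mixed complex \cite{Ede}. Counting bars through approximation follows \cite{CEHM}, and the use of polynomial pieces follows Yomdin \cite{Yom}.

\begin{lemma}\label{lem:bars}
Let $P\subseteq[0,2]^d$ be finite, and index its \Cech{} filtration by the squared radius. For $0<\eps\le1$, at most $C\eps^{-(d-1)/2}$ bars meet $[\frac1{16},\frac14]$ in an interval of length more than $\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: a regular function with the same barcode.} For a probability vector $\lambda$ on $P$, let $\bar\lambda$ be its mean and $V(\lambda)=\sum_x\lambda_x\|x\|^2-\|\bar\lambda\|^2$ its variance. For $c\in\{1,2\}$, set
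\[
F_c(z)=\min_\lambda\big(V(\lambda)+c\|z-\bar\lambda\|^2\big).
\]
Since $V(\lambda)+\|z-\bar\lambda\|^2=\sum_x\lambda_x\|z-x\|^2$, the function $F_1$ is the squared distance to $P$. By the nerve theorem, its sublevel sets have the \Cech{} barcode.

The compact semialgebraic set $\{(\lambda,z):V(\lambda)+c\|z-\bar\lambda\|^2\le s\}$ projects onto $\{V\le s\}$, with balls as fibres. It also projects onto $\{F_c\le s\}$, with convex fibres because $c\ge1$. These projections induce isomorphisms in homology and commute with the inclusions as $s$ grows. Hence $F_1$, $V$ and $F:=F_2$ have the same barcode.

The function $F-2\|z\|^2$ is a minimum of affine functions, so it is concave. The function
\begin{equation}\label{eq:convex}
F(z)+2\|z\|^2=\min_\lambda\Big(\sum_x\lambda_x\|x\|^2+\|\bar\lambda-2z\|^2\Big)
\end{equation}
is a partial minimum of a jointly convex function, so it is convex. Thus $F$ is $C^1$ and $\nabla F$ is $4$-Lipschitz.

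\emph{Step 2: the gradient is rarely small.} For $0<h\le\frac14$, let $E_h=\{\frac1{32}\le F\le1,\ \|\nabla F\|\le h\}$. We claim that
\begin{equation}\label{eq:vol}
\vol E_h\le Ch.
\end{equation}
Let $\Gamma(y)$ be the set of points of $P$ nearest to $y$. By the first-order conditions, $\lambda$ attains the minimum in \eqref{eq:convex} if and only if it is supported on $\Gamma(2z-\bar\lambda)$. By strict convexity in $\bar\lambda$, all minimizers have the same mean $v$. So every $z$ can be written in exactly one way as $z=(y+v)/2$ with $v\in\conv\Gamma(y)$, and then $\nabla F(z)=4(z-v)=2(y-v)$.

If $z\in E_h$, then $\|y-v\|\le h/2$, so $y\in[-1,3]^d$. Moreover $V(\lambda)\ge\frac1{32}-\frac{h^2}8>\frac1{64}$, so $\Gamma(y)$ has diameter at least $\frac18$. For $\Gamma\subseteq P$ of diameter at least $\frac18$, put $\tau=\conv\Gamma$ and $U_\Gamma=\{y\in[-1,3]^d:\Gamma(y)=\Gamma\}$. The cells $(U_\Gamma+\tau)/2$ are disjoint, lie in $[-1,3]^d$ and cover $E_h$.

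A non-empty $U_\Gamma$ lies in the affine space of points equidistant from $\Gamma$. This space is an orthogonal complement of the affine hull of $\tau$, which it meets at one point $o$. On $E_h$ we therefore have $\|v-o\|\le\|y-v\|\le h/2$. Consider the sections of $\tau$ orthogonal to a diameter. Comparison with a double cone shows that each has volume at most $8d\vol\tau$, with volumes taken in the relevant dimensions. Hence a ball of radius $h/2$ contains at most a fraction $8dh$ of $\tau$. By Fubini's theorem, $E_h$ fills at most a fraction $8dh$ of each cell, which proves \eqref{eq:vol}.

\emph{Step 3: approximation.} Let $\theta$ be the tensor product of quartic cardinal B-splines. It is $C^3$, compactly supported and polynomial on each unit grid cube, and its integer translates sum to $1$. Put
\[
G(z)=\sum_{w\in h\Z^d}\theta\Big(\frac{z-w}h\Big)\big(F(w)+\nabla F(w)\cdot(z-w)\big).
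\]
Step 1 gives $|G-F|\le Ch^2$ and $\|\nabla G-\nabla F\|\le Ch$. Subtract a very small generic linear form from $G$. By Sard's theorem and the quadratic growth of $F$, we obtain a proper Morse function, still denoted $G$, with
\[
|\min(G,1)-\min(F,1)|\le C_1h^2,\qquad\|\nabla G-\nabla F\|\le C_1h .
\]
For $h\le1$, both truncated functions equal $1$ outside a fixed cube. By B\'ezout's theorem, $G$ has at most $C$ critical points in each grid cube. By Morse theory, distinct bars of $G$ are born at distinct critical points.

Fix a small constant $h_0$ with $2C_1h_0^2<\frac1{100}$. Stability with $h=h_0$ shows that $\min(F,1)$ has at most $C$ bars of length more than $\frac1{100}$. The other bars to be counted are born in $[\frac1{16}-\frac1{100},\frac14]$. Take $h=h_0\sqrt\eps$. By stability, these bars correspond to distinct critical points of $G$, at which $F\in[\frac1{16}-\frac2{100},\frac14+\frac1{100}]$ and $\|\nabla F\|\le C_1h$. If $h_0$ is small enough, a grid cube containing such a point lies in $E_{C_2h}$, with $C_2h\le\frac14$. By \eqref{eq:vol}, there are at most $Ch^{1-d}\le C'\eps^{-(d-1)/2}$ such cubes.
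\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:int}}

(i) The \Cech{} barcode of $N$ points has at most $CN^p$ bars. In general position, it is the barcode of a filtration of the Delaunay triangulation, which has at most $CN^p$ simplices. The general case follows by stability. Bound $|\chi_P|$ by the sum of the Betti numbers. For $P\subseteq[0,2]^d$, Lemma~\ref{lem:bars} then gives
\begin{equation}\label{eq:onescale}
\int_{1/4}^{1/2}|\chi_P(r)|\dd r\le C\int_0^1\min\big(N^p,\eps^{-(d-1)/2}\big)\dd\eps\le CN^\gamma,
\end{equation}
where $\gamma=0$ for $d=2$, $\gamma=\frac12$ for $d=3$, and $\gamma=p(d-3)/(d-1)$ for $d\ge4$.

By scaling, it suffices to prove (i) for a cube of side $1$. Let $\ell\in\{2,1,\frac12,\dots\}$. Apply \eqref{eq:loc}, with $T=\frac12$ and $R=1$, and then \eqref{eq:onescale}, to the cloud $P/\ell$. This yields
\[
\int_{\ell/4}^{\ell/2}|\chi_P(r)|\dd r\le C\ell\sum_zn_z^\gamma ,
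\]
where the $n_z$ are the non-zero numbers among $P(z+[0,2\ell]^d)$, $z\in\ell\Z^d$. There are at most $C\ell^{-d}$ of them, and their sum is at most $3^dN$.

If $d\ge5$, then $\gamma=q>1$. The right-hand side is at most $C\ell N^q$, and we sum over $\ell$. If $d\le4$, then $d(1-\gamma)>1$. By H\"older's inequality, the right-hand side is at most
\[
C\min\big(\ell N,\ \ell^{\,1-d(1-\gamma)}N^\gamma\big).
\]
Use the first bound for $\ell\le N^{-1/d}$ and the second otherwise. Both geometric series are at most $CN^{1-1/d}$.

(ii) The Delaunay cells of $P_n$ are the faces of the cubical grid. There are $\binom dj(n-1)^jn^{d-j}$ faces of dimension $j$, and they enter the alpha complex at radius $\sqrt j/(2n)$. Hence $\chi_{P_n}(r)=1$ for $r\ge\sqrt d/(2n)$. Uniformly in $r$, we also have
\[
n^{-d}\chi_{P_n}(r/n)\longrightarrow\sum_{j=0}^d(-1)^j\binom dj\1\{r\ge\sqrt j/2\}.
\]
The claim follows with $c_d=-\frac12\sum_j(-1)^j\binom dj\sqrt j$. The formula $\sqrt j=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-jx})x^{-3/2}\dd x$ gives
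\[
c_d=\frac1{4\sqrt\pi}\int_0^\infty(1-e^{-x})^dx^{-3/2}\dd x>0.
\]
This completes the proof. \qed

\subsection{Proofs of statistical results}

We use the spatial ergodic theorem: if $W_x=W(\Phi-x)$ and $\E|W_0|<\infty$, then $L^{-d}\int_{\Lambda_L}W_x\dd x\to\E W_0$ almost surely. Uniformity comes from the following lemma. Uniform ergodic theorems over half-spaces go back to Ranga Rao \cite{Rao}.

\begin{lemma}\label{lem:bracket}
Let $\nu$ be a finite measure on $\R^m$ and let $\eps>0$. There are finitely many pairs of Borel sets $A^-\subseteq A^+$, with $\nu(A^+\setminus A^-)\le\eps$, such that every $A\in\CC_T$ satisfies $A^-\subseteq A\subseteq A^+$ for one of these pairs.
\end{lemma}

\begin{proof}
By intersecting pairs, it suffices to treat half-spaces. Let $\mathcal H$ be the class of convex sets with convex complement. It is closed, hence compact, in $\{0,1\}^{\R^m}$. By separation, a member other than $\varnothing$ and $\R^m$ is the union of an open half-space and of a set of the same kind in the boundary hyperplane. By induction on $m$, each member is a countable union of polytopes. By convexity, this union can be taken increasing.

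For $H\in\mathcal H$, choose possibly empty polytopes $K\subseteq H$ and $K'\subseteq\R^m\setminus H$ such that the complement of $K\cup K'$ has measure at most $\eps$. The members of $\mathcal H$ that contain all vertices of $K$ and no vertex of $K'$ form a neighbourhood of $H$. They all lie between $K$ and $\R^m\setminus K'$. Finitely many such neighbourhoods cover $\mathcal H$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:crit}}

(i) Put $N_x=\Phi(x+Q)$ and $W_x=2^dM_\G(N_x)$. The measure $Y_x(\Phi_L)$ equals $Y_x(\Phi)$ for $x\in\Lambda_{L-4R}$, and it vanishes for $x\notin\Lambda_{L+4R}$. By \eqref{eq:loc}, \eqref{eq:env} and the ergodic theorem, almost surely,
\begin{equation}\label{eq:bdry}
\sup_{g\in\G}\Big|R^d\langle\mu_{\Phi_L},g\rangle-\int_{\Lambda_L}\langle Y_x(\Phi),g\rangle\dd x\Big|\le2\int_{\Lambda_{L+4R}\setminus\Lambda_{L-4R}}W_x\dd x=o(L^d).
\end{equation}
Fix an integer $K$ and set $Z_x=Y_x(\Phi)\1\{N_x\le K\}$, so that $\|Z_x\|\le2^K$. Apply Lemma~\ref{lem:bracket} to $\nu=\E|Z_0|$. If $A^-\subseteq A\subseteq A^+$, then $|Z_x(A)-Z_x(A^-)|\le|Z_x|(A^+\setminus A^-)$. The ergodic theorem, applied to the finitely many fields $Z_x(A^-)$ and $|Z_x|(A^+\setminus A^-)$, gives
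\[
\limsup_{L\to\infty}\ \sup_{A\in\CC_T}\Big|L^{-d}\int_{\Lambda_L}Z_x(A)\dd x-\E Z_0(A)\Big|\le2\eps\quad\text{a.s.}
\]
This upper limit is therefore $0$. Integrating against $\pi$, the same holds for the supremum over $\G$. The part removed by truncation is controlled by \eqref{eq:env}, so that almost surely
\[
\limsup_{L\to\infty}\ \sup_{g\in\G}\Big|L^{-d}\int_{\Lambda_L}\langle Y_x(\Phi),g\rangle\dd x-\E\langle Y_0(\Phi),g\rangle\Big|\le2\,\E\big[W_0\1\{N_0'>K\}\big],
\]
where $N_0'=\Phi(Q)$. Letting $K\to\infty$ and using \eqref{eq:bdry} proves (i), with $H(g)=R^{-d}\E\langle Y_0(\Phi),g\rangle$.

(ii) Choose clouds $P_j$ in $Q$, with $n_j$ points, such that $|\langle\mu_{P_j},g\rangle|\ge2^j\varphi(n_j)$. After passing to a subsequence and possibly changing the sign of $g$, all the $\langle\mu_{P_j},g\rangle$ are positive. Let $(J_z)_{z\in\Z^d}$ be i.i.d., with $\mathbb P(J_z=j)$ proportional to $2^{-j}/\varphi(n_j)$. Then
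\[
\E\varphi(n_{J_0})<\infty\qquad\text{and}\qquad\E\langle\mu_{P_{J_0}},g\rangle=\infty .
\]
Let $\ell=20dR$, let $U$ be an independent uniform point of $[0,1)^d$, and set
\[
\Phi=\bigcup_{z\in\Z^d}\big(\ell(z+U)+P_{J_z}\big).
\]
This process is a factor of the suspension of a Bernoulli shift, so it is stationary and ergodic. The boxes $\ell(z+U)+Q$ are more than $R$ apart, and $Q$ meets at most one of them. In particular $\E\varphi(\Phi(Q))<\infty$.

Each of the $2d$ hyperplanes bounding $\Lambda_L$ meets a box only if $L/2$ lies, modulo $\ell$, in a given interval of length $2R$. Since $4dR<\ell$, there is $L_0$, depending only on $U$, such that no box is cut when $L=L_n:=L_0+2\ell n$. No simplex with $f_1\le T$ meets two boxes. Hence $\langle\mu_{\Phi_{L_n}},g\rangle$ is the sum of the variables $\langle\mu_{P_{J_z}},g\rangle$ over an increasing family of sets of $z$, of cardinality equivalent to $(L_n/\ell)^d$. Given $U$, these variables are i.i.d. and positive, with infinite mean. The strong law gives $L_n^{-d}\langle\mu_{\Phi_{L_n}},g\rangle\to\infty$ almost surely. \qed

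\subsubsection{Proof of Corollary~\ref{cor:crit}}

We have $\psi_P^\kappa(\xi)=\langle\mu_P,g\rangle$, where $g(t)=\int_0^S\kappa(s)\1\{\xi\cdot t\le s\}\dd s$. The family $\{g\}$ is $T$-admissible and $M_{\{g\}}\le\|\kappa\|_1M_\xi$. So (ii) implies (i), by Theorem~\ref{thm:crit}(i).

Conversely, $\xi_*\chi_P$ is a right-continuous step function. The linear form $\kappa\mapsto\psi_P^\kappa(\xi)$ on $L^1([0,S])$ therefore has norm $\sup_{0\le s<S}|\xi_*\chi_P(s)|$. Suppose that $M_\xi/\varphi$ is unbounded. The forms $\kappa\mapsto\psi_P^\kappa(\xi)/\varphi(P(Q))$, for clouds $P$ in $Q$, then have unbounded norms. By the Banach--Steinhaus theorem, they are unbounded at a single $\kappa$. Theorem~\ref{thm:crit}(ii) shows that (i) fails for this kernel.

For the last assertion, a polynomial bound is sufficient by the above. If there is none, choose $2\le n_1<n_2<\cdots$ with $M_\xi(n_j)\ge n_j^{2j}$. Set $\varphi(N)=N^j$ for $n_j\le N<n_{j+1}$, and $\varphi=1$ below $n_1$. Then $M_\xi/\varphi$ is unbounded, while $\E\varphi(\Phi(Q))<\infty$ implies that all moments are finite. \qed

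\subsubsection{Proof of Theorem~\ref{thm:main}}

Covering $Q$ by unit cubes shows that $\Phi(Q)$ has a finite moment of a given order as soon as $N_0$ does. Part (ii) thus follows from Theorem~\ref{thm:crit}(i) and Proposition~\ref{prop:size}(i).

For the other parts, assume $a\le1$ and set $T_j=(j+1)/a$. We have $\psi_P^\kappa(\xi)=\langle\mu_P,g_\xi\rangle$ with $g_\xi(t)=\int_{\xi\cdot t}^\infty\kappa$. Let $\alpha=k$ in case (i) and $\alpha=q$ in case (iii). We decompose $g_\xi=\sum_{j\ge0}g_{\xi,j}$ so that, as $\xi$ ranges over the stated set, $\G_j=\{g_{\xi,j}\}_\xi$ is $T_j$-admissible and
\begin{equation}\label{eq:pieces}
M_{\G_j}(N)\le w_jN^\alpha,\qquad\sum_{j\ge0}w_jT_j^{\,d(\alpha-1)_+}<\infty .
\end{equation}

In case (i), take $g_{\xi,j}(t)=\int_j^{j+1}\kappa(s)\1\{\xi\cdot t\le s\}\dd s$. By Proposition~\ref{prop:size}(i), condition \eqref{eq:pieces} holds with $w_j=C\int_j^{j+1}|\kappa|$.

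In case (iii), integrating $m-1$ times gives
\[
g_\xi(t)=(-1)^{m-1}\int_{\R_+^m}\kappa^{(m-1)}(u_1+\dots+u_m)\,\1\{\xi_it_i\le u_i\text{ for all }i\}\dd u .
\]
Let $g_{\xi,j}$ be the part of this integral where $j\le u_1<j+1$. The measure $\mu_P$ gives to $\{t:\xi_it_i\le u_i\text{ for all }i\}$ the Euler characteristic of the \Cech{} complex, at radius $u_1/\xi_1$, of a subset of $P$ that does not depend on $u_1$. The cube $Q$ associated with $T_j$ has side $4T_j$. Integrating first in $u_1$, Proposition~\ref{prop:int}(i) gives the first condition in \eqref{eq:pieces} with
\[
w_j=Cb\,T_j\int_{\R_+^{m-1}}\sup_{j\le u_1\le j+1}\big|\kappa^{(m-1)}(u_1+\dots+u_m)\big|\dd u_2\cdots\mathrm du_m .
\]
These numbers decay faster than any power of $j$, which gives the second condition.

Theorem~\ref{thm:crit}(i) now gives uniform convergence on each $\G_j$. It remains to sum over $j$. Here $R=2T_j$. Each box $z+Q$ with $z\in R\Z^d$ meets at most $CT_j^d$ unit grid cubes, and each unit cube meets at most $4^d$ boxes. Combine \eqref{eq:loc} and \eqref{eq:env} with H\"older's inequality if $\alpha\ge1$, or with the subadditivity of $N\mapsto N^\alpha$ if $\alpha<1$. We get
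\[
\sup_\xi L^{-d}|\langle\mu_{\Phi_L},g_{\xi,j}\rangle|\le Cw_jT_j^{\,d(\alpha-1)_+}\cdot L^{-d}\sum_{v\in\Z^d\cap\Lambda_{L+2}}\Phi\big(v+[0,1)^d\big)^\alpha .
\]
The last factor does not depend on $j$. By the pointwise ergodic theorem for $\Z^d$, it is almost surely bounded over $L\ge1$. By \eqref{eq:pieces}, the series in $j$ converges uniformly in $L$ and $\xi$, so we may pass to the limit term by term. \qed

\subsubsection{Proof of Theorem~\ref{thm:opt}}

Since $Q\supseteq[0,1)^d$, it suffices to find processes with $\E\varphi(\Phi(Q))<\infty$.

(i) If $k=1$, a cloud of $N$ points with zero marks has $\xi_*\chi_P(0)=N$. If $k\ge2$, take the clouds of Proposition~\ref{prop:size}(ii). Multiply the positions by $S/(3\xi_1)$ and each mark $\omega_j$ by $S/(3\xi_j)$. After a translation these clouds lie in $Q$, and the threshold becomes $sS/3<S$. In both cases $\liminf_N N^{-k}M_\xi(N)>0$. The proof of Corollary~\ref{cor:crit} provides a kernel and a process for which the transform blows up.

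(ii) We use zero marks. If $d=2$, then $p=1$ and we take $t=0$, where $\chi_P(0)=N$. If $d\ge3$, we take the clouds of Proposition~\ref{prop:size}(ii) for $m=1$, rescaled so that $s=1$, and $t=(1,0,\dots,0)$. In both cases Theorem~\ref{thm:crit}(ii) applies, with $T=1$ and $g$ the indicator of $\{t'\le t\}$.

(iii) Choose $s_0$ with $\kappa(s_0)\ne0$, taking $s_0=0$ if $m=1$. If $m\ge2$, give each point of the grid $P_n$ the mark $(s_0/\xi_2,0,\dots,0)$. Write $\chi_{P_n}$ for the \Cech{} Euler curve of the grid. By Proposition~\ref{prop:int}(ii), the hybrid transform of this cloud of $n^d$ points is
\[
\xi_1\int_0^\infty\kappa(s_0+\xi_1r)\chi_{P_n}(r)\dd r\sim c_d\,\xi_1\kappa(s_0)\,n^{d-1}.
\]
Theorem~\ref{thm:crit}(ii) applies again. \qed

\subsubsection{Proof of Theorem~\ref{thm:clt}}

The linear map $\mu\mapsto(\langle\mu,g\rangle)_{g\in\G}$ is bounded for the uniform norms on $\CC_T$ and $\G$. It extends to the closure of the finite signed measures in $\ell^\infty(\CC_T)$. By the continuous mapping theorem, it suffices to treat the indicators of $\CC_T$.

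Consider the functions $Z\mapsto Z(A)$, $A\in\CC_T$, on finite signed measures, with envelope $\|Z\|$. This class is pointwise measurable, because each closed half-space is a pointwise limit of rational ones. For measures $Z_1,\dots,Z_n$, not all zero,
\[
\sum_i|Z_i(A)-Z_i(A')|^2\le\Big(\sum_i\|Z_i\|^2\Big)\,\nu(A\triangle A'),
\]
where $\nu$ is the probability measure proportional to $\sum_i\|Z_i\|\,|Z_i|$. Since $\CC_T$ is a Vapnik--Chervonenkis class, the $L^2$ covering numbers of our class, relative to its envelope, are uniformly polynomial \cite[Theorem~2.6.4]{VW}. This has two consequences. First, the class is Donsker for every law with $\E\|Z\|^2<\infty$ \cite[Theorem~2.5.2]{VW}. Second, for independent random $Z_i$, symmetrization and Dudley's entropy bound \cite[Corollary~2.2.8]{VW} give
\begin{equation}\label{eq:max}
\E\sup_{A\in\CC_T}\Big|\sum_i\big(Z_i(A)-\E Z_i(A)\big)\Big|\le C\Big(\sum_i\E\|Z_i\|^2\Big)^{1/2}.
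\end{equation}

Write $\mu_{\Phi_L}=\sum_{z\in R\Z^d}Y_z(\Phi_L)$ on $\{t_1\le T\}$. By \eqref{eq:loc}, we have $\|Y_z(\Phi_L)\|\le2^dB(\Phi(z+Q))$, which is square integrable. Colour $R\Z^d$ periodically, with finitely many colours, so that the boxes $z+Q$ of one colour are more than $R_0$ apart. The terms of one colour are then independent.

Only $O(L^{d-1})$ boxes meet $\Lambda_L$ without being contained in it. By \eqref{eq:max}, applied to each colour, their centred contribution is uniformly $o(L^{d/2})$ in probability. For the boxes contained in $\Lambda_L$, we have $Y_z(\Phi_L)=Y_z(\Phi)$, and the terms of one colour are i.i.d. By the Donsker property, the centred and normalized sum of each colour is asymptotically tight in $\ell^\infty(\CC_T)$. So is the sum over all colours.

Finally, every finite linear combination of the fields $(Y_z(\Phi)(A))_z$ is stationary, finitely dependent and square integrable. Such a field satisfies the central limit theorem over growing cubes \cite{Ros}. The finite-dimensional distributions therefore converge to centred Gaussian laws, with covariance
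\[
R^{-d}\sum_{z\in R\Z^d}\operatorname{cov}\big(Y_0(\Phi)(A),\,Y_z(\Phi)(A')\big).
\]
Together with asymptotic tightness, this proves the theorem. \qed

\end{document}
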